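# Nonparametric principal subspace regression without direction invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate response is commonly smoothed by changing coordinates, smoothing each new coordinate and changing back. The best coordinates and the best smoothers depend on each other, and available guarantees restrict one or the other. We construct a polynomial-time estimator that matches, with leading constant one, the best fit of this form over all ranks, all orthogonal or oblique coordinates, and all assignments of $M$ given linear smoothers to the directions. With $n$ observations of $p$ responses, the price for $q$ orthonormal directions is of order $q(p+\log M)/n$, which is optimal. Nothing is assumed about the regression function or the design. The estimator averages the smoothers with matrix weights found by semidefinite programming. Unless NP = RP, no efficient procedure that commits to orthonormal directions comes within a polynomial factor of this guarantee. A second procedure attains the Bayes risk for linearly mixed Gaussian process sources, up to a factor $1+\epsilon$ and a remainder of the same order, when the well-conditioned mixing matrix, the kernels and the number of sources are unknown.

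**Keywords:** Aggregation, coregionalization, nonparametric principal subspace, oracle inequality, semidefinite programming.

## 1 Introduction

Multichannel recordings, such as electroencephalograms, are often mixtures of a moderate number of signals that vary smoothly with time or other covariates. For such data Koudstaal, Yu, Kong and Yao (2019) proposed the model

$$y_i=F(x_i)+z_i\in\mathbb R^p,\qquad F=\sum_{k=1}^q f_ku_k,$$

with orthonormal $u_k$; see Zhou et al. (2022) for the journal version. Their General Estimation Procedure first estimates the $u_k$ and then smooths each coordinate $\hat u_k^\top y_i$. In principle every direction may have its own penalty. Their risk bound, $q(n^{-r}+p/n)$, requires *direction invariance*: one linear smoother, of rate $n^{-r}$, is used in all directions. Their analysis of the first step also needs every $\|f_k\|$ to be bounded away from zero.

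Direction invariance is a real restriction. A slow drift, an oscillation and a brief transient call for different smoothers. Once the smoothers differ, the span of the $u_k$ no longer determines the fit, and one must find the right basis within it. That basis need not be orthogonal or identifiable, and the singular value decomposition need not find it. We ask whether an efficient estimator can do as well as the best directions and smoothers, chosen together with knowledge of $F$.

For one response, aggregation theory answers this question (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Peng, 2026). In particular, Bellec (2018) matches the best of $M$ affine estimators with leading constant one and remainder of order $(\log M)/n$. For several responses, Breiman and Friedman (1997) shrink linear regression in canonical coordinates, and Lavancier and Rochet (2016) combine estimators with matrix weights. Matsuda (2022) obtains sharp adaptation over multivariate Sobolev ellipsoids for fixed $p$. The closest result is that of Solnon, Arlot and Bach (2012) on multi-task kernel regression. It covers polynomially many task matrices, or task matrices with a known common eigenbasis.

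The Bayesian version of the problem is the linear model of coregionalization (Goulard and Voltz, 1992; Teh, Seeger and Jordan, 2005; Gu and Shen, 2020; Bruinsma et al., 2020). Its mixing matrix is usually fitted by moments or by a nonconvex likelihood. We know of no published polynomial-time method shown to attain the Bayes risk when $p$ and $q$ grow.

This paper makes three contributions. First, we give a polynomial-time estimator with a sharp oracle inequality against every choice of rank, directions and smoothers. Second, for mixed Gaussian process sources, where smoothing the directions separately is inefficient, we attain the Bayes risk. Third, we show that the remainder has the optimal order, and that an efficient method must give up the two-step form.

Several ingredients are borrowed. The disagreement penalty adapts $Q$-aggregation (Dai, Rigollet and Zhang, 2012; Bellec, 2018). Relaxing orthogonal projections to positive matrices is classical in quantum detection (Yuen, Kennedy and Lax, 1975), and was used for quadratic optimization over frames by Gilman, Burer and Balzano (2022). The $2\times2$ block form comes from completely bounded maps (Paulsen, 2002). Wipf and Rao (2007) observed that orthogonal loadings ease noiseless subset selection.

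Section 2 presents the procedures, the main results and three examples. Sections 3 and 4 contain the proofs and the supporting lemmas. Section 5 verifies the examples.

## 2 Proposed Methodology and Theoretical Guarantees

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\preceq$ for the semidefinite order. The design is arbitrary, and we condition on it. A function is identified with the $p\times n$ matrix of its values at the design points. Thus

$$Y=\Theta+Z,\qquad \Theta=(F(x_1)\ \dots\ F(x_n)),\qquad R_n(G)=n^{-1}\|G-\Theta\|_F^2 .$$

We assume that $\mathrm{vec}(Z)=\Gamma\xi$ with $\|\Gamma\|\le\sigma$. The coordinates of $\xi$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\Lambda$. This allows correlation across responses and across observations. Constants $c,C,C_0,C_1$ depend at most on $\Lambda$, and $c,C$ may change from line to line.

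### 2.2 Decoupled fits and their convex lift

We are given $M\ge2$ candidate fits

$$G_m=O_m+YL_m^\top,\qquad \|L_m\|\le\Lambda,$$

where the smoothing matrices $L_m$ and offsets $O_m$ are nonrandom. Usually $O_m=0$, but an offset may hold the predictions of any learner trained on another sample. The first candidate is zero: $O_1=0$ and $L_1=0$.

Put $\Sigma_m=E(ZL_m^\top Z^\top)$, which we take as known for now. If the $z_i$ are uncorrelated with covariance $\Sigma$, then $\Sigma_m=\mathrm{tr}(L_m)\Sigma$.

A *decoupled fit* is specified by $\omega=(q,A,W,m_1,\dots,m_q)$. Here $1\le q\le p$, and $A=(a_1\dots a_q)$ and $W=(w_1\dots w_q)$ satisfy $W^\top A=I_q$. The fit and its complexity are

$$G_\omega=\sum_{k=1}^q a_kw_k^\top G_{m_k},\qquad c(\omega)=\|W\|^2\|A\|_F^2\ge q .$$

It unmixes with $W$, applies candidate $m_k$ in direction $k$, and remixes with $A$. We call $\omega$ *orthonormal* if $A=W$, in which case $c(\omega)=q$. These are the fits of the General Estimation Procedure.

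To convexify the choice of $\omega$, consider tuples $X=(X_0,\dots,X_M)$ of positive semidefinite matrices, with $X_0$ of size $p\times p$ and

$$X_m=\begin{pmatrix}X_m^{aa}&X_m^{aw}\\X_m^{wa}&X_m^{ww}\end{pmatrix}\in\mathbb R^{2p\times2p},\qquad |X|=\sum_{m=1}^M\mathrm{tr}X_m .$$

Each $X_m$ is a sum of terms $vv^\top$ with $v=(a^\top,w^\top)^\top$, one for each pair of directions assigned to candidate $m$. The matrix $X_0$ holds the discarded directions. Sums over $m$ run from $1$ to $M$. Let $\mathcal X$ be the set of tuples with

$$X_0+\sum_mX_m^{aw}=I_p,\qquad X_0+\sum_mX_m^{ww}\preceq I_p. \tag{1}$$

Define the fit of $X$, and its disagreement with a $p\times n$ matrix $H$, by

$$G(X)=\sum_mX_m^{aw}G_m,$$

$$V(X,H)=\mathrm{tr}(X_0HH^\top)+\sum_m\mathrm{tr}\{X_m^{ww}(G_m-H)(G_m-H)^\top\}.$$

Both are linear in $X$.

*Procedure A.* Fix $\lambda>0$ and set $H_0=0$. Let $T\ge1$ be the least integer with $2^T\sigma^2\ge\sum_m\|G_m\|_F^2$.

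*Step 1.* For $t=1,\dots,T$, let $X^t\in\mathcal X$ minimize, to within $\sigma^2$, the convex function
$$J_t(X)=\|Y-G(X)\|_F^2+2\sum_m\mathrm{tr}(X_m^{aw}\Sigma_m)+\tfrac18V(X,H_{t-1})+\lambda|X|,$$
and put $H_t=G(X^t)$.

*Step 2.* Return $\hat F=\sum_{t=1}^T2^tH_t\big/\sum_{t=1}^T2^t$.

The result is a matrix-weighted average of the candidates, so it can be evaluated wherever they can.

### 2.3 Gaussian process sources

Suppose now that $Z$ has independent $\mathcal N(0,\sigma^2)$ entries and that, independently of $Z$,

$$\Theta=\sum_{k=1}^qa_kf_k^\top,\qquad f_k\sim\mathcal N(0,K_k^\circ)\ \text{independent},\qquad \kappa^{-1}I_q\preceq A^\top A\preceq\kappa I_q. \tag{2}$$

We know $\sigma$, $\kappa$ and a list of positive semidefinite matrices $K_1,\dots,K_M$. We assume that

$$\|K_k^\circ-K_{m_k}\|\le\sigma^2n^{-1/2}\qquad\text{for some unknown } m_1,\dots,m_q. \tag{3}$$

The number $q\ge1$ and the matrix $A$ are unknown. Amplitudes are absorbed in the kernels, so sources may be arbitrarily weak or strong. The benchmark is the Bayes risk $R^*=E\,R_n\{E(\Theta\mid Y)\}$, computed with all parameters known.

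Decoupling is inefficient here. Take two unit loadings at angle $\phi$, with sources supported on orthogonal subspaces of dimension $r$. Unmixing and projecting has risk $2r\sigma^2/(n\sin^2\phi)$, whereas $R^*\le2r\sigma^2/n$. We therefore lift the backfitting equations that define the posterior mean (Buja, Hastie and Tibshirani, 1989).

Fix $\epsilon\in(0,1]$, and put $\delta=1/(16\kappa^2)$ and $T=\lceil4\delta^{-1}\log(2np)\rceil$. Let $\tau_0=1/(1+\epsilon)$, and let $\tau_t\propto(1-\delta/4)^{(T-t)/2}$ for $1\le t\le T$, normalized so that $\sum_{t=0}^T\tau_t=1$. Split $Y$ into copies $Y_t=\Theta+Z_t$, where the $Z_t$ are independent with $\mathcal N(0,\sigma^2/\tau_t)$ entries; Section 2.5 explains how. In round $t$, put

$$\pi_t=\sum_{s<t}\tau_s,\qquad \bar Y_t=\pi_t^{-1}\sum_{s<t}\tau_sY_s,\qquad L_m=K_m(K_m+\sigma^2\pi_t^{-1}I_n)^{-1},$$

$$\mathcal R_m(H)=\begin{pmatrix}(H-\bar Y_t)L_m\\H(I_n-L_m)\end{pmatrix},$$

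$$\Psi(X,H)=\mathrm{tr}(X_0HH^\top)+\sum_m\mathrm{tr}\{X_m\mathcal R_m(H)\mathcal R_m(H)^\top\},$$

and $\Delta(X,H)=\frac12\nabla_H\Psi(X,H)$. Let $\mathcal X'$ be the set of tuples with $X_0\preceq\delta I_p$ and $\sum_m(X_m^{aa}+X_m^{ww})\preceq I_p/2$. Write $|X|'=|X|+\mathrm{tr}(\delta I_p-X_0)$.

*Procedure B.* Set $H_0=Y_0$ and $\lambda_t=C_1\sigma^2(p+\log M)/\tau_t$. Repeat the following for $t=1,\dots,T$, and return $H_T$.

*Step 1.* Let $X^t\in\mathcal X'$ maximize, to within $\sigma^2$, the affine function
$$\Phi_t(X)=2\langle H_{t-1}-Y_t,\Delta(X,H_{t-1})\rangle-\tfrac32\Psi(X,H_{t-1})-\lambda_t|X|'.$$

*Step 2.* Put $H_t=H_{t-1}-\Delta(X^t,H_{t-1})$.

### 2.4 Theoretical guarantees

Every decoupled fit has a lift with no disagreement.

**Proposition 2.1.** *For every $\omega$ there is a nonrandom $X^\omega\in\mathcal X$ with $G(X^\omega)=G_\omega$, $V(X^\omega,G_\omega)=0$ and $|X^\omega|\le7c(\omega)$.*

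The lift has about $Mp^2$ free parameters. Our first theorem shows that Procedure A does not pay for them.

**Theorem 2.1.** *Let $u>0$ and $\lambda=C_0\sigma^2(p+\log M+u)$, with $C_0$ large enough. The following hold for every $F$.*

*(i) For each $\omega$, with probability at least $1-e^{-u}$,*
$$R_n(\hat F)\le R_n(G_\omega)+11\lambda\,c(\omega)/n .$$

*(ii) Let $n\ge2$ and $u=2\log n$, and let $\check F$ be the projection of $\hat F$ on the ball $\{G:\|G-Y\|_F^2\le n\lambda\}$. Then*
$$E\,R_n(\check F)\le\inf_\omega\Big[E\,R_n(G_\omega)+C\sigma^2c(\omega)\frac{p+\log(Mn)}n\Big].$$

*(iii) Suppose the $z_i$ are uncorrelated with unknown covariance $\Sigma$. Let $\hat\Sigma$, which may depend on $Y$, satisfy $-\eta\Sigma\preceq\hat\Sigma-\Sigma\preceq\eta\Sigma$ with probability at least $1-e^{-u}$, where $n\eta^2\le\Lambda(p+\log M+u)$. If $\Sigma_m$ is replaced by $\mathrm{tr}(L_m)\hat\Sigma$, then (i) holds with probability at least $1-2e^{-u}$, and (ii) still holds.*

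**Remark 2.1.** The theorem assumes no low rank, eigenvalue gap or minimal signal strength. The smoothers need not commute, be ordered or be incoherent. If $A$ has unit columns and $W=A(A^\top A)^{-1}$, then $c(\omega)=q/\lambda_{\min}(A^\top A)$. Obliqueness thus affects only the remainder, and the procedure need not know it. Scalar aggregation does not give this result: a net of all $\omega$ has exponential size, while unrestricted matrix weights have $Mp^2$ parameters.

The estimator also competes with directions and smoothers chosen from the data, such as those of Koudstaal et al. (2019).

**Corollary 2.1.** *Let $\tilde\omega$ be any random orthonormal specification, of rank $\tilde q$, which may depend on $Y$ and $F$. For every $\epsilon\in(0,1]$,*
$$E\,R_n(\check F)\le(1+\epsilon)E\,R_n(G_{\tilde\omega})+C\sigma^2E(\tilde q)\frac{p+\log(Mn)}{\epsilon n}.$$

The second theorem concerns the full Bayes estimator, in which the sources remain coupled.

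**Theorem 2.2.** *Under (2) and (3), with $C_1$ a large enough absolute constant, Procedure B satisfies*
$$E\,R_n(H_T)\le(1+\epsilon)R^*+C\kappa^4\sigma^2\frac{q(p+\log M)}{\epsilon n}.$$

The order $q(p+\log M)/n$ cannot be improved in either theorem, even with unlimited computation. In the next two results the design points are distinct and $Z$ has independent $\mathcal N(0,\sigma^2)$ entries.

**Theorem 2.3.** *Let $2q\le p$, $q<M\le n+1$ and $p+\log M\ge C$. There are $M$ projections such that, for every estimator $\tilde F$, some $F$ and some orthonormal $\omega$ of rank $q$ satisfy*
$$E\,R_n(\tilde F)\ge E\,R_n(G_\omega)+c\sigma^2q(p+\log M)/n .$$
*There are also $M$ kernels such that every estimator exceeds $R^*$ by this amount in some model (2)–(3) with $\kappa=1$.*

Finally, averaging over directions cannot be replaced by selecting them.

**Theorem 2.4.** *Fix $\alpha>0$. Unless NP = RP, no randomized polynomial-time procedure returns an orthonormal $\hat\omega$ such that, for every list of projections and every $F$, with probability at least $2/3$,*
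$$R_n(G_{\hat\omega})\le(npM)^\alpha\inf_{\omega\ \mathrm{orthonormal}}\big\{E\,R_n(G_\omega)+\sigma^2q(p+\log M)/n\big\}.$$

**Remark 2.2.** As in Koudstaal et al. (2019), the loss is measured at the design points. We do not claim that the dependence on conditioning or on $\epsilon$ is optimal. Overcomplete mixtures, with $q>p$, are not covered.

We give three examples, with details in Section 5.

*Example 1* (Multi-task kernel regression). Let the $z_i$ be independent $\mathcal N(0,\Sigma)$, and let $\mathcal H$ be a reproducing kernel Hilbert space. For $\Omega\succ0$, let $\hat F_\Omega$ minimize $\sum_i\|y_i-g(x_i)\|^2+\sum_{j,l}\Omega_{jl}\langle g_j,g_l\rangle_{\mathcal H}$. Then

$$E\,R_n(\check F)\le\inf_{\Omega\succ0}E\,R_n(\hat F_\Omega)+C\|\Sigma\|\,p(p+\log n)/n .$$

Theorem 26 of Solnon et al. (2012) compares with the smallest loss in a polynomial-size list of matrices $\Omega$. It has leading factor $(1+1/\log n)^2$ and remainder of order $\mathrm{cond}(\Sigma)^4\mathrm{tr}(\Sigma)p^3(\log n)^3/n$.

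*Example 2* (Components of different smoothness). Let $F=\sum_kf_ku_k$ on $[0,1]^d$, with $d$ fixed and the $u_k$ orthonormal. Suppose $f_k$ depends on $d_k$ coordinates and has bounded Hölder norm of order $\beta_k\le\bar\beta$. Without knowing $q$, the $u_k$, the $\beta_k$ or the relevant coordinates, we obtain for every design

$$E\,R_n(\check F)\lesssim\sum_{k=1}^qn^{-2\beta_k/(2\beta_k+d_k)}+q(p+\log n)/n .$$

*Example 3* (Unknown kernel parameters). In (2), let each source have its own parameter in a bounded finite-dimensional family of kernels, uniformly Lipschitz in the parameter. Let $\bar d=q^{-1}\sum_k\mathrm{tr}\{K_k^\circ(K_k^\circ+\sigma^2I_n)^{-1}\}$ be the average degrees of freedom. If $\sigma$ and $\kappa$ are fixed and $p+\log n=o(\bar d)$, then $E\,R_n(H_T)/R^*\to1$ when $\epsilon\to0$ slowly enough. This holds for every $q\le p$.

### 2.5 Implementation and parameter tuning

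Each round is a convex program in $O(Mp^2)$ variables with semidefinite constraints. The set $\mathcal X'$ is bounded and has nonempty interior. The set $\mathcal X$ has the strictly feasible point

$$X_0=X_m^{ww}=I/(4M),\qquad X_m^{aw}=(I-X_0)/M,\qquad X_m^{aa}=8I/M .$$

The inequality $J_t(X)\ge\lambda|X|-2\max_m\|\Sigma_m\|(p|X|)^{1/2}$ bounds the relevant sublevel sets. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) therefore runs both procedures in time polynomial in the input size and, for Procedure B, in $\kappa$. Neither needs $q$.

The copies in Procedure B come from the usual Gaussian splitting (Nemirovski, 2000). Draw independent matrices $N_t$ with $\mathcal N(0,\sigma^2/\tau_t)$ entries and set $Y_t=Y+N_t-\sum_s\tau_sN_s$. The noise covariance between copies $s$ and $t$ is then $\sigma^2\mathbf 1(s=t)/\tau_t$.

For Theorem 2.1(iii), the choice $\hat\Sigma=0$ suffices when $p+u\ge n$. Otherwise, let $\Pi$ be a projection of rank $r\ge n/2$ that removes most of the signal, and take $\hat\Sigma=Y\Pi Y^\top/r$. If the errors are Gaussian and $\Theta\Pi\Theta^\top\preceq(np)^{1/2}\Sigma$, standard Gaussian matrix bounds give $\eta\le C\{(p+u)/n\}^{1/2}$.

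## 3 Proofs of Main Theorems

*Proof of Proposition 2.1.* Rescale $A$ and $W$ so that $\|W\|=1$. Let $P$ project on the column space of $A$, and $P'$ on the sum of the column spaces of $A$ and $W$. Let $b_1,\dots,b_r$, with $r\le q$, be an orthonormal basis of the range of $P'-P$.

Put $X_0^\omega=I-P'$. Assign the pair $(\sqrt2a_k,w_k/\sqrt2)$ to candidate $m_k$. Assign each pair $(\sqrt2(I-AW^\top)b_j,\,b_j/\sqrt2)$ to the zero candidate.

Since $(I-AW^\top)P=0$ and $W^\top P'=W^\top$, the $aw$ blocks sum to
$$AW^\top+(I-AW^\top)(P'-P)=P'.$$
The $ww$ blocks sum to $(WW^\top+P'-P)/2\preceq P'$. This proves (1), and clearly $G(X^\omega)=G_\omega$.

The disagreement vanishes because $w_k^\top G_\omega=w_k^\top G_{m_k}$, $b_j^\top G_\omega=0$ and $X_0^\omega G_\omega=0$. Finally,
$$|X^\omega|\le2\|A\|_F^2+q/2+2(r+\|A\|_F^2)+r/2\le7c(\omega).\qquad\square$$

*Proof of Theorem 2.1.* Fix $\omega$, scaled so that $\|W\|=1$. Define

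$$D_m=G_m-G_\omega,\qquad \Xi_m=D_mZ^\top-E(D_mZ^\top),$$

$$N(X)=\langle Z,G(X)\rangle-\sum_m\mathrm{tr}(X_m^{aw}\Sigma_m).$$

By (1) and $G_1=0$, we have $G(X)-G_\omega=X_0D_1+\sum_mX_m^{aw}D_m$. Hence

$$N(X)-N(X^\omega)=\mathrm{tr}(X_0\Xi_1)+\sum_m\mathrm{tr}(X_m^{aw}\Xi_m). \tag{4}$$

We first bound (4) uniformly over $\mathcal X$. The random part of $D_m^\top w$ is
$$L_mZ^\top w-\sum_k(a_k^\top w)L_{m_k}Z^\top w_k .$$
Its norm is at most $\Lambda(\|w\|+\|A^\top w\|)\|Z\|_F$. Apply Lemma 4.1 with $B=2\Lambda^2\sigma^2(I+AA^\top)$ and $\epsilon=1/32$, and take a union bound over $m$. With probability at least $1-e^{-u}$, for all $m,a,w$,

$$2w^\top\Xi_ma\le\tfrac1{16}\|D_m^\top w\|^2+\lambda\big(\|a\|^2+\|w\|^2+\|A^\top w\|^2\big). \tag{5}$$

Decompose $X_m$ into rank-one terms and sum (5) over them. This gives

$$2\,\mathrm{tr}(X_m^{aw}\Xi_m)\le\tfrac1{16}\mathrm{tr}(X_m^{ww}D_mD_m^\top)+\lambda\,\mathrm{tr}X_m+\lambda\,\mathrm{tr}(X_m^{ww}AA^\top).$$

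The matrix $X_0$ is not penalized and needs a separate argument. Consider the quadratic form
$$w\mapsto 2w^\top\Xi_1w-\tfrac1{16}\|D_1^\top w\|^2-\lambda\|A^\top w\|^2 .$$
It is at most $2\lambda\|w\|^2$ by (5). It vanishes when $A^\top w=0$, because $D_1=-G_\omega$. By Lemma 4.2, its trace against $X_0$ is at most $2\lambda q$.

By (1), the terms involving $AA^\top$ total at most $\lambda\|A\|_F^2$. Therefore

$$2N(X)-2N(X^\omega)\le\tfrac1{16}V(X,G_\omega)+\lambda|X|+3\lambda c(\omega)\qquad\text{for all }X\in\mathcal X. \tag{6}$$

The rest of (i) is deterministic. Put $d_t=\|H_t-G_\omega\|_F^2$. At the midpoint of $X^t$ and $X^\omega$, the criterion equals $\{J_t(X^t)+J_t(X^\omega)\}/2-d_t/4$. This is at least $J_t(X^t)-\sigma^2$, so

$$J_t(X^t)+d_t/2\le J_t(X^\omega)+2\sigma^2. \tag{7}$$

By (1), the map $H\mapsto V(X,H)^{1/2}$ is 1-Lipschitz. With Proposition 2.1, this yields

$$V(X^\omega,H_{t-1})\le d_{t-1},\qquad V(X^t,H_{t-1})\ge\tfrac12V(X^t,G_\omega)-d_{t-1}.$$

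The first two terms of $J_t(X)$ equal $\|G(X)-\Theta\|_F^2-2N(X)$ plus a quantity free of $X$. Substitute these facts and (6) in (7). The terms $V(X^t,G_\omega)$ and $|X^t|$ cancel, leaving

$$\|H_t-\Theta\|_F^2+\tfrac12d_t\le\|G_\omega-\Theta\|_F^2+\tfrac14d_{t-1}+10\lambda c(\omega)+2\sigma^2 .$$

Multiply by $2^t$ and sum over $t$. The $d_t$ telescope, and Jensen's inequality gives

$$\|\hat F-\Theta\|_F^2\le\|G_\omega-\Theta\|_F^2+10\lambda c(\omega)+2\sigma^2+2^{-T}d_0 .$$

Since $d_0=\|G_\omega\|_F^2\le c(\omega)\sum_m\|G_m\|_F^2\le2^T\sigma^2c(\omega)$, part (i) follows.

For (ii), inequality (12) below gives $\|Z\|_F^2\le n\lambda$ with probability at least $1-e^{-u}$. It also gives $E\|Z\|_F^4\le C(n\lambda)^2$. When $\Theta$ lies in the ball, projection cannot increase the loss. So (i) holds for $\check F$ outside an event of probability at most $2n^{-2}$. Always $\|\check F-\Theta\|_F^2\le2n\lambda+2\|Z\|_F^2$. By Cauchy–Schwarz, the exceptional event contributes at most $C\lambda$ to $E\|\check F-\Theta\|_F^2$.

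For (iii), write $E(D_mZ^\top)=Q_m\Sigma$, where
$$Q_m=\mathrm{tr}(L_m)I-\sum_k\mathrm{tr}(L_{m_k})a_kw_k^\top .$$
Using $\hat\Sigma$ replaces $\Xi_m$ in (4) by $\Xi_m-Q_m(\hat\Sigma-\Sigma)$. For fixed $w$ and $b=Q_m^\top w$,

$$b^\top\Sigma b=E\langle D_m^\top w,Z^\top b\rangle\le\big(E\|D_m^\top w\|^2\big)^{1/2}(n\,b^\top\Sigma b)^{1/2}.$$

Thus $b^\top\Sigma b\le nE\|D_m^\top w\|^2$. On the event in (iii), for all $m,a,w$,

$$2|w^\top Q_m(\hat\Sigma-\Sigma)a|\le2\eta\sigma\|a\|(b^\top\Sigma b)^{1/2}\le\tfrac1{64}E\|D_m^\top w\|^2+64n\eta^2\sigma^2\|a\|^2 .$$

By Lemma 4.1(a), this fits within the unused $\frac1{32}\|D_m^\top w\|^2$ in (5), after enlarging $C_0$. Also $Q_1^\top w=0$ when $A^\top w=0$. The remaining steps are unchanged. $\square$

*Proof of Corollary 2.1.* For orthonormal $\omega$ with directions $U=(u_1\dots u_q)$, the squared error is

$$\ell(\omega)=\|(I-UU^\top)\Theta\|_F^2+\sum_k\|(G_{m_k}-\Theta)^\top u_k\|^2 .$$

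Let $\bar\ell(\omega)$ be its expectation for nonrandom $\omega$. Apply Lemma 4.1(a) to each $G_m-\Theta$. Simultaneously for all orthonormal $\omega$, we get $\bar\ell(\omega)\le(1+\epsilon)\ell(\omega)+q\zeta$, where $\zeta\ge0$ and
$$\mathrm{pr}\{\zeta>C\sigma^2(p+\log M+s)/\epsilon\}\le e^{-s}\qquad(s>0).$$

With $\zeta_0=C\sigma^2(2p+\log M)/\epsilon$, it follows that
$$E(\tilde q\zeta)\le\zeta_0E\tilde q+pE(\zeta-\zeta_0)_+\le2\zeta_0E\tilde q .$$
Bound the infimum in Theorem 2.1(ii) by its value at $\tilde\omega$, and take expectations. $\square$

*Proof of Theorem 2.2.* Take $\sigma=1$ and fix a round $t$. Write $H=H_{t-1}$, $\pi=\pi_t$ and $\bar Y=\bar Y_t$, and put

$$\mu=E(\Theta\mid Y_0,\dots,Y_{t-1}),\qquad D=H-\mu .$$

We suppress $H$ in $\Psi$, $\Delta$ and $\mathcal R_m$. The linear part of $\mathcal R_m(\cdot)$ is

$$\mathcal L_m(N)=\begin{pmatrix}NL_m\\N(I-L_m)\end{pmatrix},$$

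and for every $p\times n$ matrix $N$,

$$\langle N,\Delta(X)\rangle=\mathrm{tr}(X_0HN^\top)+\sum_m\mathrm{tr}\{X_m\mathcal R_m\mathcal L_m(N)^\top\}. \tag{8}$$

Because $L_m^2+(I-L_m)^2\preceq I$, each $v=(a^\top,w^\top)^\top$ satisfies
$$\|\mathcal L_m(N)^\top v\|^2\le\|N^\top a\|^2+\|N^\top w\|^2 .$$
Cauchy–Schwarz in (8) and the constraints on $\mathcal X'$ give $\langle N,\Delta(X)\rangle\le\Psi(X)^{1/2}\|N\|_F$. Hence

$$\|\Delta(X)\|_F^2\le\Psi(X)\qquad(X\in\mathcal X'). \tag{9}$$

We next show that the true parameters make $\Phi_t$ large. Let $W=A(A^\top A)^{-1}$, $P=AW^\top$ and $v_k=(a_k^\top,w_k^\top)^\top$. Define

$$X_0^*=\delta(I-P),\qquad X_m^*=\frac1{4\kappa}\sum_{k:m_k=m}v_kv_k^\top .$$

Since $AA^\top+WW^\top\preceq2\kappa P$, we have $X^*\in\mathcal X'$ and $|X^*|'\le q$.

The covariance operator of $\Theta$ is $\mathcal K(N)=\sum_ka_ka_k^\top NK_k^\circ$, and the posterior mean satisfies $\mu=\pi\mathcal K(\bar Y-\mu)$. Thus $(I-P)\mu=0$ and $w_k^\top\mu=\pi a_k^\top(\bar Y-\mu)K_k^\circ$. It follows that $\mathcal R_{m_k}^\top v_k=r_k+e_k$, where

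$$r_k=L_{m_k}D^\top a_k+(I-L_{m_k})D^\top w_k,$$

$$e_k^\top=v_k^\top\mathcal R_{m_k}(\mu)=\pi a_k^\top(\bar Y-\mu)(K_k^\circ-K_{m_k})(I+\pi K_{m_k})^{-1}.$$

The covariance of $\bar Y-\mu$ is at most $\pi^{-1}I\preceq2I$. So (3) gives $E\|e_k\|^2\le2\kappa$.

For real $x,y$ and $l\in[0,1]$,
$$xy\le|lx+(1-l)y|\,(x^2+y^2)^{1/2}.$$
Indeed, if $xy>0$, the first factor is at least $\min(|x|,|y|)$. Apply this in an eigenbasis of each $L_{m_k}$ and use Cauchy–Schwarz:

$$\|PD\|_F^2=\sum_k\langle D^\top a_k,D^\top w_k\rangle\le\Big(\sum_k\|r_k\|^2\Big)^{1/2}(2\kappa)^{1/2}\|PD\|_F .$$

So $\sum_k\|r_k\|^2\ge\|PD\|_F^2/(2\kappa)$. Also
$$2\langle r,r+e\rangle-\tfrac32\|r+e\|^2\ge\tfrac14\|r\|^2-\tfrac52\|e\|^2 .$$
By (8) and the choice of $\delta$,

$$2\langle D,\Delta(X^*)\rangle-\tfrac32\Psi(X^*)\ge\tfrac\delta2\|(I-P)D\|_F^2+\tfrac\delta2\|PD\|_F^2-\tfrac5{8\kappa}\sum_k\|e_k\|^2 .$$

The matrix $\Delta(X^*)$ depends only on $Y_0,\dots,Y_{t-1}$, and given these $Y_t$ has mean $\mu$. Therefore

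$$E\,\Phi_t(X^*)\ge\tfrac\delta2E\|D\|_F^2-\lambda_tq-2q. \tag{10}$$

We now turn to the step actually taken. By (9) and $H-\Theta=H-Y_t+Z_t$,

$$\|H_t-\Theta\|_F^2\le\|H-\Theta\|_F^2-\Phi_t(X^t)-2\langle Z_t,\Delta(X^t)\rangle-\tfrac12\Psi(X^t)-\lambda_t|X^t|' .$$

The noise $Z_t$ is independent of $(H,\mu,\bar Y)$, so Lemma 4.3 applies conditionally. Put $\rho=(16\zeta-\lambda_t)_+$, with $\zeta$ from that lemma. Since $|X|'+q\le2p$ and $\Phi_t(X^t)\ge\Phi_t(X^*)-1$,

$$\|H_t-\Theta\|_F^2\le\|H-\Theta\|_F^2-\Phi_t(X^*)+1+\tfrac\delta4\|D\|_F^2+\lambda_tq+2p\rho. \tag{11}$$

For $C_1$ large, integrating the tail of $\zeta$ gives $E\rho\le Ce^{-p}/\tau_t$, so $pE\rho\le\lambda_t$.

Let $s_t=E\|H_t-\Theta\|_F^2$ and $b=(1+\epsilon)nR^*$. If $\nu_j$ are the eigenvalues of $\mathcal K$, then

$$E\|\mu-\Theta\|_F^2=\sum_j\frac{\nu_j}{1+\pi\nu_j}\le\frac1\pi\sum_j\frac{\nu_j}{1+\nu_j}\le b .$$

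Orthogonality of conditional expectation gives $E\|D\|_F^2\ge s_{t-1}-b$. Combining this with (10) and (11),

$$s_t-b\le(1-\delta/4)(s_{t-1}-b)+7\lambda_tq .$$

We have $s_0\le2np$ and $(1-\delta/4)^T\le1/(2np)$. By the choice of the $\tau_t$,

$$\sum_{t=1}^T\frac{(1-\delta/4)^{T-t}}{\tau_t}=\frac{\{\sum_{t=1}^T(1-\delta/4)^{(T-t)/2}\}^2}{1-\tau_0}\le\frac{128}{\epsilon\delta^2}.$$

Iterating gives $s_T\le b+1+C\kappa^4q(p+\log M)/\epsilon$. $\square$

*Proof of Theorem 2.3.* Let $\mathbf e_j$ denote the standard basis of $\mathbb R^n$. Put
$$b=\lfloor(M-1)/q\rfloor,\qquad h=\log b+p/16,\qquad \varrho^2=\sigma^2h/4 .$$
Since $q\le p$, we have $h\ge c(p+\log M)\ge2$. Take $L_1=0$, $L_{j+1}=\mathbf e_j\mathbf e_j^\top$ and $K_m=\varrho^2L_m$.

Split the first $qb$ indices into $q$ blocks of size $b$. Independently draw $j_k$ uniformly from block $k$, a uniformly distributed orthonormal frame $(u_k)$, and standard normal $g_k$. Set $\Theta=\varrho\sum_kg_ku_k\mathbf e_{j_k}^\top$. For every realization, the fit using the true $u_k$ and $j_k$ has risk $q\sigma^2/n$. This also bounds $R^*$.

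We use Fano's inequality in the following form (Duchi and Wainwright, 2013). If every ball of radius $r$ has prior mass at most $e^{-h}$, then an estimator lands within $r$ of the parameter with probability at most $(I+\log2)/h$, where $I$ is the mutual information.

Fix $k$, and condition on $|g_k|$ and on all other components. Block $k$ of $\Theta$ is then $\varrho|g_k|v$. Here $v$ is uniform on a union of $b$ unit spheres, lying in orthogonal subspaces of dimension $p-q+1\ge p/2$.

A ball of radius $1/2$ meets at most one sphere, within a cap $\{\langle v,v_0\rangle\ge1/2\}$. In $\mathbb R^s$ such a cap has measure at most $e^{-s/8}$ (Ball, 1997). The ball therefore has mass at most $e^{-h}$.

When $1/2\le|g_k|\le1$, we have $I\le\varrho^2/(2\sigma^2)=h/8$. The squared error on block $k$ is then at least $\varrho^2/16$ with conditional probability at least $1/2$. Summing over blocks, the average risk is at least $c\sigma^2qh/n$. Subtract $q\sigma^2/n$. Fixing $(u_k,j_k)_k$ gives the second claim, and fixing the $g_k$ as well gives the first. $\square$

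*Proof of Theorem 2.4.* Exact cover by 3-sets is NP-complete (Garey and Johnson, 1979). It asks whether a given family of triples in $\{1,\dots,p\}$ contains a partition.

For each triple $S$, draw $h_S$ uniformly from $\{1,\dots,N\}^S$. Take the three columns of the reflection $I-2h_Sh_S^\top/\|h_S\|^2$, embedded in $\mathbb R^p$ on the coordinates $S$.

Consider two of these vectors, from distinct intersecting triples. The numerator of their inner product is a polynomial of degree four. It is not identically zero, since reflections can send both to the same basis vector. By the Schwartz–Zippel lemma, with $N$ polynomially large, all such inner products are nonzero with probability at least $0.9$. They are then at least $1/(9N^4)$ in absolute value.

On this event, any $p$ mutually orthogonal vectors in the list come from at least $p/3$ pairwise disjoint triples, which form an exact cover. Conversely, a cover supplies $p$ orthonormal vectors.

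Call the vectors $v_2,\dots,v_M$. Put $n=p$, $\sigma=1$, $L_m=v_mv_m^\top$ and $\Theta=\varrho I_p$. Simulate $Y$ to polynomial precision and run the procedure.

If a cover exists, taking $u_k=v_{m_k}$ gives expected squared error $p$. So with probability at least $2/3$, $\|G_{\hat\omega}-\Theta\|_F\le B_0$ for a polynomial $B_0$ that does not depend on $\varrho$. For $\varrho>B_0$ this forces $\hat q=p$ and excludes the zero candidate.

Now $\hat u_k^\top G_{\hat\omega}$ is a multiple of $v_{\hat m_k}^\top$ and lies within $B_0$ of $\varrho\hat u_k^\top$. Hence $|v_{\hat m_k}^\top v_{\hat m_l}|\le CB_0/\varrho$ for $k\ne l$. Choosing $\varrho>9CB_0N^4$ makes these vectors exactly orthogonal. The procedure thus finds a cover, which can be verified, with probability greater than $1/2$. $\square$

## 4 Relevant Lemmas for Main Theorems

We use the sub-Gaussian tail bound and the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For fixed $b$, $Q$ and $s>0$, each of

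$$|b^\top\xi|\le C\sqrt s\,\|b\|,\qquad |\xi^\top Q\xi-\mathrm{tr}Q|\le C\big(\sqrt s\,\|Q\|_F+s\|Q\|\big) \tag{12}$$

holds with probability at least $1-2e^{-s}$.

We also use the standard net bound (Vershynin, 2018, Section 4.4). The unit sphere of any Euclidean norm on $\mathbb R^p$ has a $1/4$-net of size at most $9^p$. The supremum of the absolute value of a quadratic or bilinear form is at most twice its maximum over such nets.

**Lemma 4.1.** *Let $D$ be a $p\times n$ matrix that is affine in $\xi$, and let $S=E(DD^\top)$. Suppose that the linear part of $\xi\mapsto D^\top w$ has squared operator norm at most $w^\top Bw$, where $B\succ0$. Let $\epsilon\in(0,1]$ and $u>0$. With probability at least $1-e^{-u}$, for all $a,w\in\mathbb R^p$:*

*(a)* $\ w^\top Sw\le(1+\epsilon)\|D^\top w\|^2+C\epsilon^{-1}(p+u)\,w^\top Bw$;

*(b)* $\ 2|w^\top\{DZ^\top-E(DZ^\top)\}a|\le\epsilon\|D^\top w\|^2+C\epsilon^{-1}(p+u)(\sigma^2\|a\|^2+w^\top Bw)$.

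*Proof.* Fix $a$ and $w$. Write $D^\top w=b+\Gamma_1\xi$ and $Z^\top a=\Gamma_2\xi$. Then
$$\|b\|^2+\|\Gamma_1\|_F^2=w^\top Sw,\qquad \|\Gamma_1\|^2\le w^\top Bw,\qquad \|\Gamma_2\|\le\sigma\|a\|.$$
By (12), each of the following holds with probability at least $1-4e^{-s}$:

$$|w^\top(DD^\top-S)w|\le C(s\,w^\top Sw\cdot w^\top Bw)^{1/2}+Cs\,w^\top Bw\le\tfrac14w^\top(\epsilon S+C\epsilon^{-1}sB)w,$$

$$|w^\top\{DZ^\top-E(DZ^\top)\}a|\le C\sigma\sqrt s\,\|a\|\,\{w^\top(S+sB)w\}^{1/2}.$$

Take nets in the Euclidean norms defined by the right-hand sides, and let $s=C(p+u)$. Both bounds then hold for all $a,w$, with their right-hand sides doubled. Because the nets are adapted to $S$, its size plays no role.

The first bound gives (a), since $(1-\epsilon/2)^{-1}\le1+\epsilon$. The second shows that the left side of (b) is at most
$$\tfrac\epsilon2w^\top(S+sB)w+C\epsilon^{-1}s\sigma^2\|a\|^2 .$$
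Now apply (a). $\square$

**Lemma 4.2.** *Let $Q\preceq bI_p$ be symmetric, with $b\ge0$. Suppose $w^\top Qw=0$ on a subspace of codimension at most $q$. If $0\preceq X_0\preceq\delta I_p$, then $\mathrm{tr}(X_0Q)\le\delta qb$.*

*Proof.* The span of the eigenvectors with positive eigenvalues meets that subspace only at zero. So $Q$ has at most $q$ positive eigenvalues, and $\mathrm{tr}(X_0Q)\le\delta\,\mathrm{tr}(Q_+)\le\delta qb$. $\square$

**Lemma 4.3.** *In the notation of the proof of Theorem 2.2, let $H$, $\bar Y$ and $\mu$ be fixed, with $\mathrm{rank}\,\mu\le q$. Let $N$ have independent $\mathcal N(0,1/\tau)$ entries. There is a random $\zeta\ge0$ with $\mathrm{pr}\{\zeta>C(p+\log M+u)/\tau\}\le e^{-u}$ for all $u>0$, such that for all $X\in\mathcal X'$,*

$$-2\langle N,\Delta(X)\rangle\le\tfrac12\Psi(X)+\tfrac\delta4\|D\|_F^2+16\zeta\,(|X|'+q).$$

*Proof.* Let $\Pi_m$ project on the row space of $\mathcal R_m$, and let $\Pi_0$ project on the sum of the row spaces of $\mu$ and $D$. All have rank at most $2p$. Let $\zeta$ be the largest of

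$$\max_m\|\mathcal L_m(N)\Pi_m\|^2,\qquad\|N\Pi_0\|^2,\qquad\langle N,D\rangle^2/\|D\|_F^2,$$

with $0/0=0$. Each $\mathcal L_m$ is a contraction in Frobenius norm. The tail bound therefore follows from the Gaussian tail, nets in dimension $2p$ and a union bound over $m$.

For $v\in\mathbb R^{2p}$,
$$2|v^\top\mathcal R_m\mathcal L_m(N)^\top v|\le\tfrac12\|\mathcal R_m^\top v\|^2+2\zeta\|v\|^2 .$$
Summing over rank-one terms handles $X_1,\dots,X_M$ in (8).

For the remaining term put $Q=\delta I-X_0$, so that $X_0H=X_0\mu+\delta D-QD$. The form $-2w^\top\mu N^\top w-\frac1{16}\|\mu^\top w\|^2$ is at most $16\zeta\|w\|^2$, and it vanishes when $\mu^\top w=0$. By Lemma 4.2,

$$-2\langle N,X_0\mu\rangle\le\tfrac1{16}\mathrm{tr}(X_0\mu\mu^\top)+16\zeta\delta q\le\tfrac18\mathrm{tr}(X_0HH^\top)+\tfrac\delta8\|D\|_F^2+16\zeta\delta q .$$

The definition of $\zeta$ and $0\preceq Q\preceq\delta I$ also give

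$$-2\delta\langle N,D\rangle\le\tfrac\delta{16}\|D\|_F^2+16\zeta\delta,\qquad2\langle N,QD\rangle\le\tfrac\delta{16}\|D\|_F^2+16\zeta\,\mathrm{tr}Q .$$

Add these bounds and use $\delta(q+1)\le q$. $\square$

## 5 Details on Examples and Attained Rates

### 5.1 Multi-task kernel regression

Let $K$ be the Gram matrix and $L(t)=K(K+tI)^{-1}$. If $\Omega=\sum_kt_ku_ku_k^\top$, the criterion separates along the $u_k$. So $\hat F_\Omega$ is an orthonormal decoupled fit, and

$$nE\,R_n(\hat F_\Omega)=\sum_k\Big[\|\{I-L(t_k)\}\Theta^\top u_k\|^2+u_k^\top\Sigma u_k\,\mathrm{tr}\{L(t_k)^2\}\Big].$$

List zero and those $L(t)$ for which $\mathrm{tr}\{L(t)^2\}$ is an integer, including the limit $t\downarrow0$. Then $M\le n+1$. Lowering $t_k$ to the next listed value does not increase the bias and adds at most $\|\Sigma\|$ to the variance. Theorem 2.1(ii) applies with $\sigma^2=\|\Sigma\|$ and $c(\omega)=p$.

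### 5.2 Components of different smoothness

For each set $S$ of coordinates and each $j\le n$, take the regular grid with $j^{|S|}$ cells in those coordinates. List the least squares projection on piecewise polynomials of degree at most $\bar\beta$ on this grid. Then $M\le2^dn+1$.

For $f_k$ with the correct $S$, Taylor's theorem bounds the averaged squared bias by a constant times $j^{-2\beta_k}$, whatever the design. The averaged variance is at most a constant times $\sigma^2j^{d_k}/n$. Take $j\asymp n^{1/(2\beta_k+d_k)}$ and $A=W=(u_1\dots u_q)$ in Theorem 2.1(ii).

### 5.3 Unknown kernel parameters

The spectral norm of an $n\times n$ matrix is at most $n$ times its largest absolute entry. A parameter grid of mesh proportional to $n^{-3/2}$ therefore satisfies (3), with $\log M=O(\log n)$.

By (2), the ordered nonzero eigenvalues of $\mathcal K$ are at least $\kappa^{-1}$ times those of the block diagonal matrix with blocks $K_k^\circ$. Hence $R^*\ge\sigma^2q\bar d/(\kappa n)$, and Theorem 2.2 gives

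$$1\le\frac{E\,R_n(H_T)}{R^*}\le1+\epsilon+O\Big\{\frac{\kappa^5(p+\log n)}{\epsilon\bar d}\Big\}.$$
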